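# Recycled Krylov substepping of arbitrary order for stiff parabolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a recycling scheme for $u'=Lu+F(t,u)$, one Krylov subspace of dimension $m$ serves all $S$ substeps of an exponential timestep. Lord and Stone found the local error of the first order scheme for fixed $L$, assuming that the Krylov error is negligible. We remove this assumption and extend their result to a $p$-step scheme of any order $p$, which still calls the Arnoldi algorithm once per step. For Lipschitz $F$, a solution smooth in time and symmetric negative semidefinite $L$, we prove a global error bound of order $p$, uniform in $S$, $m$ and $\|L\|$, whenever $\Delta t\|L\|\le\frac{p}{p+1}\beta_{m,p}$. Here $\beta_{m,p}$ is the length of the longest real stability interval of a polynomial of degree $m$ and order $p$. The bound is false if $\frac p{p+1}$ is replaced by any number greater than one. For the original scheme the two limits are $m^2$ and $2m^2$. For nonsymmetric $L$ with numerical range in a parabola, a dimension $m=O(p+\sqrt{p\Delta t\|L\|})$ suffices, under a step restriction that depends only on the parabola.

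## 1. Introduction

Discretising a reaction–diffusion–advection equation in space leads to a system
$$\frac{du}{dt}=Lu+F(t,u),\qquad u(t)\in\mathbb R^N,\quad 0\le t\le T,\tag{1}$$
in which both $N$ and the Euclidean operator norm $\|L\|$ grow as the mesh is refined. Exponential integrators [2, 3] advance (1) using the functions
$$\varphi_{i+1}(z)=\int_0^1e^{(1-s)z}\frac{s^i}{i!}\,ds .$$
The simplest is ETD1, $u_{n+1}=u_n+\Delta t\,\varphi_1(\Delta tL)g_n$, where $g_n=Lu_n+F(t_n,u_n)$. For large $N$ the matrix function is commonly replaced by $V\varphi_1(\Delta tH)V^T$, where $H=V^TLV$ and the columns of $V$ are an orthonormal basis of $\operatorname{span}\{g_n,\dots,L^{m-1}g_n\}$ [4, 5].

Since $V$ is expensive to construct, it is attractive to use it more than once. Carr, Moroney and Turner [6] did so for two half steps. Lord and Stone [1] divided an ETD1 step into $S$ substeps sharing the same $V$. With $f(t)=F(t,u(t))$, their main result is the local error formula
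$$u(t_{n+1})-u_{n+1}=\frac{\Delta t^2}{2}\Big(I-\frac{S-1}{S}VV^T\Big)f'(t_n)+O(\Delta t^3),\tag{2}$$
whose leading term decreases in norm with $S$. They also built a second order corrector and suggested that higher orders might be possible. The remainder in (2) depends on $\|L\|$, the Krylov error is assumed negligible [1, Assumption 3.1], and no global bound is given. Their experiments show a loss of accuracy when $\Delta t$ is too large for the chosen $m$.

The exponential-Krylov methods of Tranquilli and Sandu [7] reach order four with one subspace per step, but that order theory is also nonstiff. The effect of the approximation of the matrix function on stability is described as an open problem in [8]. A priori Krylov bounds [5] and near-optimality results [9, 10] concern a single evaluation. Bounds of the form $\exp(-cm^2/(\Delta t\|L\|))$ do not make the Krylov error negligible when $\Delta t\|L\|$ is comparable to $m^2$. Stabilised Runge–Kutta methods [11], including the recent integrators of Li and Thomas [12], work in this regime with a polynomial fixed in advance. In a Krylov scheme the polynomial changes at each step and depends nonlinearly on the numerical solution. A fixed number of Krylov iterations is combined with a stability-based step control in [13]. The closest convergence theory is that of Bramble, Pasciak, Sammon and Thomée [14], who show that backward difference schemes retain their order under incomplete iteration. We share with them the idea of letting parabolic smoothing absorb the solver error.

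To describe our results, let $\mathcal P_{m,p}$ be the set of real polynomials $R$ of degree at most $m$ with $R(x)=e^{-x}+O(x^{p+1})$, where $1\le p\le m$. Put
$$\beta_{m,p}=\max\{Z:\ |R|\le1\text{ on }[0,Z]\text{ for some }R\in\mathcal P_{m,p}\}.$$
No explicit $m$-stage Runge–Kutta method of order $p$ has a longer real stability interval. Markov's inequality gives $\beta_{m,p}\le 2m^2$, and the maximum is attained by compactness. The Chebyshev polynomial $T_m(1-x/m^2)$ shows that $\beta_{m,1}=2m^2$. For large $m$ the computed values for $p=2,3,4$ are about $0.82m^2$, $0.49m^2$ and $0.34m^2$ [11].

We define a $p$-step recycling scheme that reduces to the scheme of [1] when $p=1$, and we extend (2) to every $p$. Our main result, Theorem 4.5, bounds the global error, including the Krylov error, with a constant independent of $S$, $m$, $N$ and $\|L\|$. It requires Lipschitz $F$ and smoothness in time only. For symmetric negative semidefinite $L$ it holds when $\Delta t\|L\|\le\frac p{p+1}\beta_{m,p}$, and it fails beyond $\beta_{m,p}$. Thus the scheme, which uses no spectral estimate, comes within a factor $p/(p+1)$ of the optimal explicit stability limit. We work in exact arithmetic with constant steps.

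Section 2 introduces the scheme and the assumptions. Section 3 estimates the Krylov error, and Section 4 derives the local and global errors. Section 5 gives two examples showing how far the step restriction can be relaxed.

## 2. The Krylov Subspace and the Recycled Substeps

Fix $1\le p\le m$ and $S\ge1$. Let $t_n=n\Delta t$, $T=n_T\Delta t$ with $n_T\ge p$, and $\delta t=\Delta t/S$. Starting values $u_0,\dots,u_{p-1}$ are given and need not be exact.

For $n\ge p-1$, let $Q_n$ be the polynomial of degree less than $p$ that interpolates $F(t_j,u_j)$ at $t_j$ for $n-p<j\le n$. Define
$$w_0=u_n,\qquad w_{i+1}=Lw_i+Q_n^{(i)}(t_n),\qquad \mathcal K_n=\operatorname{span}\{w_1,\dots,w_m\}.\tag{3}$$
The polynomial $Q_n$ comes from the exponential Adams methods [2, 3]. The recurrence is used by Niesen and Wright [15], and the subspace is the moment-matching space of Koskela and Ostermann [16].

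Let the columns of $V$ be an orthonormal basis of $\mathcal K_n$, and put $H=V^TLV$ and $\Pi=VV^T$. Since $w_{p+i}=L^iw_p$, one Arnoldi run started from $w_p$ suffices, and $V$ and $H$ cost at most $m+1$ products with $L$.

With $t_{n,j}=t_n+j\delta t$, the substeps for $0\le j<S$ are
$$\begin{aligned}u_{n+\frac{j+1}S}=u_{n+\frac jS}&+\delta t\,V\varphi_1(\delta tH)V^T\big(Lu_{n+\frac jS}+F(t_{n,j},u_{n+\frac jS})\big)\\&+\sum_{i=1}^{p-1}\delta t^{i+1}V\varphi_{i+1}(\delta tH)V^TQ_n^{(i)}(t_{n,j}).\end{aligned}\tag{4}$$
For $p=1$ the sum is empty and $w_i=L^{i-1}g_n$, so this is exactly the scheme of [1].

Write $\underline t=t_{n,j}$ for $t\in[t_{n,j},t_{n,j+1})$. By variation of constants, $u_{n+j/S}=y(t_{n,j})$, where $y(t_n)=u_n$ and
$$y'=\Pi\big(Ly+Q_n(t)+D(t)\big),\qquad D(t)=F(\underline t,y(\underline t))-Q_n(\underline t).\tag{5}$$

**Assumption 2.1.** The function $F$ is globally Lipschitz in $u$ with constant $c_F$, and $f\in C^p[0,T]$. For some $\omega\ge0$, every $z$ in the complex numerical range of $L$ satisfies $|z|+\operatorname{Re}z\le\omega$.

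The case $\omega=0$ means that $L$ is symmetric negative semidefinite. Every matrix satisfies the condition with $\omega=2\|L\|$.

The condition also holds if $L=L_0+L_1$, where $L_0$ is symmetric negative semidefinite and $\|L_1x\|^2\le-2\omega\,x^TL_0x$. Indeed, then $z=-\mu+\zeta$ with $\mu\ge0$ and $|\zeta|^2\le2\omega\mu$, whence $(\operatorname{Im}z)^2\le\omega^2-2\omega\operatorname{Re}z$. This is the usual mesh-independent bound of advection by diffusion.

The following condition replaces the assumption that the Krylov error is negligible.

**Assumption 2.2.** One of the following holds.

**(a)** $\omega=0$ and $\Delta t\|L\|\le\frac p{p+1}\beta_{m,p}$. In this case put $\eta=1$ and $\|x\|_*^2=x^T(pI-\Delta tL)x$.

**(b)** $\omega\Delta t\le\frac1{10}$, and there are integers $k\ge2$ and $l\ge0$ with
$$k^2\ge1+\frac{4\Delta t\|L\|}{p+1},\qquad m\ge(p+3+l)k.$$
In this case put $\eta=(4/7)^l$ and $\|x\|_*=\|x\|$.

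Both assumptions are in force in Sections 3 and 4 unless stated otherwise. The letter $C$ denotes constants depending only on $p$, $T$, $\omega$ and $c_F$. We write
$$A=-\Delta tL,\qquad \hat A=V^TAV,\qquad \nu=\omega\Delta t.$$

In both cases $\|x\|\le\|x\|_*$. For $s\ge0$, the matrices $e^{-sA}$ and $e^{-s\hat A}$ have norm at most $e^{s\nu/2}$, and $\|e^{-sA}x\|_*\le e^{s\nu/2}\|x\|_*$. Moreover, for $W=I$ or $W=V$,
$$\Big\|\int_0^1We^{-(1-s)W^TAW}W^T\psi(s)\,ds\Big\|_*\le C\sup_s\|\psi(s)\|.\tag{6}$$
This is immediate in case (b). In case (a) it follows from $(p+z)^{1/2}e^{-(1-s)z}\le p^{1/2}+(1-s)^{-1/2}$ for $z\ge0$.

## 3. Bounding the Krylov error

Let $v$ and $y^0$ solve
$$v'=Lv+Q_n,\qquad (y^0)'=\Pi(Ly^0+Q_n),\qquad v(t_n)=y^0(t_n)=u_n.$$
The Krylov error of the step is
$$\mathcal E_n(s)=(v-y^0)(t_n+s\Delta t),\qquad \epsilon_n=\max_{0\le s\le1}\|\mathcal E_n(s)\|_*.$$
As in [17], we study it through a residual of the differential equation. We use the residual of a comparison function that we are free to choose.

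Take $0\le d\le m-p$ and positive numbers $\theta_1,\dots,\theta_d$. Define
$$P_i(z)=\prod_{j\le i}\Big(1-\frac z{\theta_j}\Big),\qquad\rho_0(s)=\frac{s^p}{p!},\qquad\rho_i(s)=\int_0^s\theta_ie^{-\theta_i\sigma}\rho_{i-1}(s-\sigma)\,d\sigma,$$
and put
$$P=P_d,\qquad\rho=\rho_d,\qquad G_s(z)=\int_0^se^{-(s-\sigma)z}\rho(\sigma)\,d\sigma.$$
The identity
$$\frac{\rho_i(s)}{s^p}=\int_0^s\theta_ie^{-\theta_i\sigma}\,\frac{\rho_{i-1}(s-\sigma)}{(s-\sigma)^p}\Big(1-\frac\sigma s\Big)^pd\sigma$$
shows by induction that
$$\rho(s)/s^p\ \text{ is positive, nondecreasing and at most }1/p!\ \text{ for }s>0.\tag{7}$$

**Lemma 3.1.** *The function*
$$R_s(z)=e^{-sz}-(-z)^{p+1}P(z)G_s(z)\tag{8}$$
*is a polynomial in $z$ of degree at most $p+d$. For any $L$ and $\Delta t$, with $\hat w=\Delta t^{p+1}w_{p+1}$,*
$$\mathcal E_n(s)=\big(G_s(A)-VG_s(\hat A)V^T\big)P(A)\hat w.\tag{9}$$

*Proof.* Let $\chi_s(z)=\sum_{i=1}^d\theta_i^{-1}\rho_i(s)P_{i-1}(z)$, which has degree less than $d$. We have $\rho_i'=\theta_i(\rho_{i-1}-\rho_i)$ and $zP_{i-1}/\theta_i=P_{i-1}-P_i$. Telescoping gives
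$$(\partial_s+z)\chi_s(z)=\frac{s^p}{p!}-\rho(s)P(z),\qquad\chi_0=0.\tag{10}$$
Hence $\chi_s(z)=s^{p+1}\varphi_{p+1}(-sz)-P(z)G_s(z)$, and therefore
$$R_s(z)=\sum_{i=0}^p\frac{(-sz)^i}{i!}+(-z)^{p+1}\chi_s(z).$$
This proves the first claim.

Now define
$$x(s)=\sum_{i=0}^p\frac{(s\Delta t)^i}{i!}w_i+\chi_s(A)\hat w.$$
Then $x(0)=u_n$, and $x(s)\in u_n+\mathcal K_n$ because $p+d\le m$. By (3) and (10),
$$\frac{dx}{ds}=-Ax+\Delta t\,Q_n(t_n+s\Delta t)-\rho(s)P(A)\hat w.$$
Subtracting this from the equation for $v$ gives $v-x=G_s(A)P(A)\hat w$. Since $dx/ds\in\mathcal K_n$, we may instead apply $\Pi$ and subtract from the equation for $y^0$. This gives $y^0-x=VG_s(\hat A)V^TP(A)\hat w$, and (9) follows. ∎

For symmetric $L$ we take the $\theta_i$ from an optimal stability polynomial. We need its classical equioscillation property [18] in the following form.

**Lemma 3.2.** *Let $d=m-p$ and $Z\ge\beta_{m,p}$. Let $R\in\mathcal P_{m,p}$ minimise $\Gamma=\max_{[0,Z]}|R|$, so that $\Gamma=1$ if $Z=\beta_{m,p}$ and $\Gamma>1$ otherwise. There are points*
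$$0<x_0<\xi_1<x_1<\dots<\xi_d<x_d\le Z$$
*with $|R(x_j)|=\Gamma$ and $R(\xi_i)=e^{-\xi_i}$. No other member of $\mathcal P_{m,p}$ agrees with $e^{-x}$ at all the $\xi_i$.*

*Proof.* The set $X=\{x\in(0,Z]:|R(x)|=\Gamma\}$ is finite. Suppose it does not contain $d+1$ points at which $R$ alternates in sign. Then some polynomial $q$ of degree less than $d$ has the sign of $R$ on $X$, where we take $q=0$ if $X$ is empty.

For small $\varepsilon>0$ we then have $|R-\varepsilon x^{p+1}q|<\Gamma$ on $(0,Z]$. Near zero this holds because the value there is $1$ and the slope is $-1$. This contradicts minimality if $\Gamma>1$, and the definition of $\beta_{m,p}$ if $\Gamma=1$.

At the alternation points $x_j$, the difference $R-e^{-x}$ has the sign of $R$, which gives the $\xi_i$. Two interpolants differ by a polynomial of degree at most $m$ with $p+1+d=m+1$ zeros, so they coincide. ∎

The central estimate is the next lemma. Inequality (13) says that the Krylov errors caused by a perturbation, summed over all later steps, are smaller than the perturbation itself.

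**Lemma 3.3.** *There is a matrix $\Psi$, independent of $n$ and of the numerical solution, such that for all $x$*
$$\epsilon_n\le\|\Psi\hat w\|_*,\tag{11}$$
$$\|\Psi A^ix\|_*\le(p+1)\,\eta\,\|x\|,\qquad0\le i\le p,\tag{12}$$
$$\sum_{j=0}^\infty e^{-j\nu}\|\Psi A^{p+1}e^{-jA}x\|_*\le0.98\,\|x\|_*.\tag{13}$$

### 3.1. The symmetric case

*Proof of Lemma 3.3 in case (a).* Let $\lambda=1+1/p$, so that the spectrum of $A$ lies in $[0,\beta_{m,p}/\lambda]$. Apply Lemma 3.2 with $Z=\beta_{m,p}$, choosing $R=T_m(1-x/m^2)$ if $p=1$. Take $d=m-p$ and $\theta_i=\xi_i/\lambda$.

By Lemma 3.1, $R_\lambda(x/\lambda)$ belongs to $\mathcal P_{m,p}$ and agrees with $e^{-x}$ at the $\xi_i$. It therefore equals $R(x)$, so
$$z^{p+1}|P(z)|\,G_\lambda(z)=|e^{-\lambda z}-R(\lambda z)|,\qquad z\ge0.\tag{14}$$

Put $B=pI+A$ and $\Psi=\rho(1)B^{-1}P(A)$. For $0\le\sigma\le s\le1$, (7) gives $\rho(\sigma)\le\rho(1)\sigma^p\le\rho(1)e^{-p(s-\sigma)}$. Hence $0\le G_s(z)\le\rho(1)/(p+z)$ for $z\ge0$. In the ordering of symmetric matrices,
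$$0\le G_s(A)\le\rho(1)B^{-1},\qquad0\le VG_s(\hat A)V^T\le\rho(1)V(V^TBV)^{-1}V^T\le\rho(1)B^{-1}.$$
The last inequality holds because $B^{1/2}V(V^TBV)^{-1}V^TB^{1/2}$ is an orthogonal projector. It follows that
$$\big\|B^{1/2}\big(G_s(A)-VG_s(\hat A)V^T\big)B^{1/2}\big\|\le\rho(1).$$
Since $\|x\|_*=\|B^{1/2}x\|$, (9) now gives (11).

We next show that
$$\Phi(z):=\frac{\rho(1)z^{p+1}|P(z)|}{p+z}\le\frac45\big(1-e^{-2z}\big)^2,\qquad0\le z\le\beta_{m,p}/\lambda.\tag{15}$$

*Small $z$.* At $z=x_0/\lambda$ we have $0<P(z)\le1$. Also $G_\lambda(z)\le\lambda^p(1-e^{-\lambda z})/(p!\,z)$ by (7). Thus (14) yields
$$1-e^{-x_0}\le\frac{x_0^p}{p!}\big(1-e^{-x_0}\big),$$
so $x_0\ge(p!)^{1/p}$. For $p=1$ we know more precisely that $x_0=2m^2\sin^2(\pi/2m)\ge2$.

Set $z_*=6/5$ if $p=1$, and $z_*=(p!)^{1/p}$ otherwise. Then $1\le z_*\le x_0\le2\theta_i$ for all $i$, so $|P|\le1$ on $[0,z_*]$. On this interval
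$$\Phi(z)\le\Phi_1(z):=\frac{z^{p+1}}{p!\,(p+z)}.$$

*Large $z$.* For $1\le\sigma\le\lambda$, (7) gives $\rho(\sigma)\ge\rho(1)\sigma^p\ge\rho(1)\lambda^pe^{-p(\lambda-\sigma)}$. Integrating over $[1,\lambda]$,
$$G_\lambda(z)\ge\rho(1)\lambda^p\,\frac{1-e^{-1-z/p}}{p+z}.$$
By (14) and $|R|\le1$, throughout the interval in (15) we have
$$\Phi(z)\le\Phi_2(z):=\frac{1+e^{-\lambda z}}{\lambda^p(1-e^{-1-z/p})}.$$

*Matching the two bounds.* The ratio $\Phi_2(z)/(1-e^{-2z})^2$ is decreasing. The ratio $\Phi_1(z)/(1-e^{-2z})^2$ is increasing, because $e^{2z}-1\ge2z(1+z)$ and so its logarithmic derivative is at least
$$\frac2z-\frac1{1+z}-\frac4{e^{2z}-1}\ge\frac1{1+z}.$$
It is therefore enough to check both bounds at $z_*$.

For $p=1$ we have $\Phi_1(z_*)=36/55<0.66$ and $\Phi_2(z_*)<0.62$, while $\frac45(1-e^{-2.4})^2>0.66$.

For $p\ge2$ we have $\max(\sqrt2,p/e)\le z_*\le p$ and $\lambda^p\ge9/4$. Also $\lambda z_*\ge2$, since $p!\ge2^{p-1}$. Hence
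$$\Phi_1(z_*)\le\frac12,\qquad\Phi_2(z_*)\le\frac49\cdot\frac{1+e^{-2}}{1-e^{-1-1/e}}<0.68,$$
while $\frac45(1-e^{-2\sqrt2})^2>0.70$. This proves (15).

For $0\le i\le p$, the quantity $\rho(1)z^i|P(z)|$ is at most $1$ when $z\le1$. It is at most $\Phi(z)(p+z)/z\le p+1$ on the rest of the spectrum. This gives (12).

Finally let $c_j=\binom{j+3}3$. Then $\sum_{j\ge0}c_j^{-1}=3/2$ and $\sum_{j\ge0}c_je^{-2jz}=(1-e^{-2z})^{-4}$ for $z>0$. The Cauchy–Schwarz inequality, the spectral theorem and (15) give
$$\sum_j\|\Phi(A)e^{-jA}x\|_*\le\Big(\frac32\sum_jc_j\|\Phi(A)e^{-jA}x\|_*^2\Big)^{1/2}\le\frac45\sqrt{\frac32}\,\|x\|_*.$$
Since $\frac45\sqrt{3/2}<0.98$, this is (13). ∎

### 3.2. The nonsymmetric case

We use the theorem of Crouzeix and Palencia [19]: for an entire function $\psi$, the norm $\|\psi(A)\|$ is at most $1+\sqrt2$ times the maximum of $|\psi|$ on the numerical range of $A$.

*Proof of Lemma 3.3 in case (b).* Put $a=(p+1)/2\ge1$, $q=p+3+l$ and $Z=a(k^2-1)\ge2\|A\|$. Define the Fejér polynomial $J$ by
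$$J(Z\sin^2\vartheta)=\frac{\sin^2k\vartheta}{k^2\sin^2\vartheta}.$$
It has degree $k-1$ and only positive real zeros, with $J(0)=1$ and $J'(0)=-1/(3a)$. Its factorisation therefore gives $J(-3a)\ge2$. Choose $P=J^q$, whose degree $q(k-1)$ is at most $m-p$.

Let $z$ lie in the numerical range of $A$, so that $|z|-\operatorname{Re}z\le\nu$. Then $\zeta=\sqrt{z/Z}$ satisfies $|\zeta|^2\le\frac12$ and $(\operatorname{Im}\zeta)^2\le\nu/(2Z)$. On the disc $|\zeta|^2\le\frac12$, the function $\arcsin$ is real for real arguments and has derivative bounded by $\sqrt2$. Thus $\vartheta=\arcsin\zeta$ satisfies
$$(k\operatorname{Im}\vartheta)^2\le k^2\nu/Z\le4\nu/3\le2/15.$$
Both $|\sin k\vartheta|$ and $|\sin k\vartheta/(k\sin\vartheta)|$ are at most $\cosh(k\operatorname{Im}\vartheta)$. For the second, write the quotient as the mean of $\cos((k-1-2j)\vartheta)$ over $0\le j<k$. Since $\cosh^2y\le e^{y^2}$ and $e^{2/15}<8/7$, we obtain $|J(z)|\le8/7$ and $|zJ(z)|\le8a/7$. Hence
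$$|z^iP(z)|\le a^{2a}(8/7)^q,\qquad0\le i\le p+1=2a.\tag{16}$$

The function $\rho$ is the convolution of $\rho_0$ with a nonnegative function $\phi$ whose Laplace transform at $\mu>0$ is $1/P(-\mu)$. For $x\ge0$ and $j\ge2$ we have
$$\frac{x^je^{-x}}{j!}\le\frac{(j/e)^j}{j!}\le2e^{-2}.$$
Taking $j=p+1$ and $x=3a(1-\sigma)$ gives
$$\int_0^1\rho=\int_0^1\frac{(1-\sigma)^{p+1}}{(p+1)!}\phi(\sigma)\,d\sigma\le\frac{2e^{3a-2}}{(3a)^{2a}P(-3a)}\le\frac{2e^{3a-2}}{(3a)^{2a}\,2^q}.\tag{17}$$

Set $\Psi=2e^{1/20}\big(\int_0^1\rho\big)P(A)$. Then (11) follows from (9). By (16), (17) and the Crouzeix–Palencia theorem, for $0\le i\le p+1$,
$$\|\Psi A^i\|\le4(1+\sqrt2)\,e^{-39/20}\Big(\frac{16e^3}{441}\Big)^a\Big(\frac47\Big)^{2+l}\le\frac\eta3.$$
Here $16e^3<441$, and the middle expression is less than $0.33\,\eta$ when $a=1$. This proves (12).

For $j\ge1$, on the numerical range,
$$e^{-j\nu}|z^2e^{-jz}|\le|z|^2e^{-j|z|}\le\frac4{e^2j^2}.$$
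Combine this with (16) for $i=p-1$, and apply the Crouzeix–Palencia theorem to the product. The sum in (13) is then at most
$$\frac\eta3\Big(1+\frac4{e^2}\cdot\frac{\pi^2}6\Big)\|x\|\le\frac23\|x\|.\qquad∎$$

## 4. The error of the recycled substeps

Write
$$e_n=u(t_n)-u_n,\qquad E_n=\max_{n-p<j\le n}\|e_j\|_*,\qquad M_i=\max_{[0,T]}\|f^{(i)}\|.$$
Define
$$b(s)=\frac{s(s+1)\cdots(s+p-1)}{p!},\qquad b_S(s)=b\big(\lfloor Ss\rfloor/S\big).$$
The stiff counterpart of the matrix in (2) is
$$\Lambda_n^S=\int_0^1\Big(b(s)e^{-(1-s)A}-b_S(s)Ve^{-(1-s)\hat A}V^T\Big)ds.$$

### 4.1. The local error

**Lemma 4.1.** *The error satisfies $e_{n+1}=e^{-A}e_n+\tau_n+\mathcal E_n(1)+r_n$, where*
$$\|\tau_n\|_*\le CM_p\Delta t^{p+1},\qquad\|r_n\|_*\le C\Delta t\big(E_n+\epsilon_n+M_p\Delta t^{p+1}\big).$$
*If $f\in C^{p+1}$, then also*
$$\|\tau_n-\Delta t^{p+1}\Lambda_n^Sf^{(p)}(t_n)\|_*\le CM_{p+1}\Delta t^{p+2}.$$
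*With $\|\cdot\|_*$ taken to be the Euclidean norm, these statements hold without Assumption 2.2.*

*Proof.* Let $\psi_n$ be $f$ minus its interpolant at $t_{n-p+1},\dots,t_n$. By the Hermite–Genocchi formula, $\psi_n(t_n+s\Delta t)$ equals $\Delta t^pb(s)$ times a weighted mean of $f^{(p)}$ over $[t_{n-p+1},t_{n+1}]$. Taylor's theorem, the Lagrange formula and the Lipschitz condition give, on $[t_n,t_{n+1}]$ and for $0\le i<p$,
$$\|f-Q_n-\psi_n\|\le CE_n,\qquad\Delta t^i\|(f-Q_n)^{(i)}\|\le C(M_p\Delta t^p+E_n).\tag{18}$$

With $y$ as in (5), write $u-y=(u-v)+(v-y^0)+(y^0-y)$. At $t=t_n+s\Delta t$ this reads
$$(u-y)(t)=e^{-sA}e_n+\mathcal E_n(s)+\int_{t_n}^t\Big(e^{(t-t')L}(f-Q_n)(t')-Ve^{(t-t')H}V^TD(t')\Big)dt'.\tag{19}$$
Moreover,
$$\|D(t)-(f-Q_n)(\underline t)\|\le c_F\|(u-y)(\underline t)\|.\tag{20}$$
Gronwall's inequality, applied to the running maximum of $\|u-y\|$, yields
$$\max_{[t_n,t_{n+1}]}\|u-y\|\le C\big(E_n+\epsilon_n+M_p\Delta t^{p+1}\big).\tag{21}$$

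Now take $s=1$ in (19). Let $\tau_n$ be the integral there, with $(f-Q_n)(t')$ replaced by $\psi_n(t')$ and $D(t')$ replaced by $\psi_n(\underline{t'})$. Let $r_n$ be the remainder of the integral. The bound on $r_n$ follows from (6), (18), (20) and (21). Both bounds on $\tau_n$ follow from (6) and the representation of $\psi_n$. ∎

**Lemma 4.2.** *With $Y=\Psi A^{p+1}$,*
$$\epsilon_n\le\|Ye_n\|_*+C\eta\,\Delta t^{p+1}\big(\|Lu^{(p)}(t_n)\|+M_p\big)+C\Delta tE_n.$$

*Proof.* Differentiating (1) gives $u^{(i+1)}=Lu^{(i)}+f^{(i)}$. Compare this with (3) for $0\le i<p$, and multiply once more by $L$. The result is
$$\hat w=\Delta t^{p+1}Lu^{(p)}(t_n)-(-A)^{p+1}e_n-\sum_{i=0}^{p-1}(-A)^{p-i}\Delta t^{i+1}(f-Q_n)^{(i)}(t_n).\tag{22}$$
Now apply (11), (12) and (18). ∎

Note that $Lu^{(p)}=u^{(p+1)}-f^{(p)}$, so this term is controlled by time derivatives alone.

**Theorem 4.3.** *Suppose that $f\in C^{p+1}$ and that $u_{n-p+1},\dots,u_n$ are exact. Under Assumptions 2.1 and 2.2,*
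$$\big\|e_{n+1}-\Delta t^{p+1}\Lambda_n^Sf^{(p)}(t_n)\big\|_*\le C\Delta t^{p+1}\Big(\eta\big(\|Lu^{(p)}(t_n)\|+M_p\big)+\Delta t(M_p+M_{p+1})\Big).$$
*Whether or not the previous values are exact, every vector $g$ satisfies*
$$\|\Lambda_n^Sg\|_*\le C\Big(\frac{\|g\|}S+\min_{x\in\mathcal K_n}\big(\|g-x\|+\Delta t\|Lx\|\big)\Big).\tag{23}$$

*Proof.* The first estimate follows from Lemmas 4.1 and 4.2 with $E_n=0$.

Let $\Lambda_n^\infty$ be defined with $b$ in place of $b_S$. Since $|b-b_S|\le C/S$, (6) gives
$$\|(\Lambda_n^S-\Lambda_n^\infty)g\|_*\le C\|g\|/S,\qquad\|\Lambda_n^\infty(g-x)\|_*\le C\|g-x\|.$$
For $x\in\mathcal K_n$, integration by parts gives
$$\Lambda_n^\infty x=-\int_0^1\Big(\int_0^sb\Big)\big(e^{-(1-s)A}-Ve^{-(1-s)\hat A}V^T\big)Ax\,ds.$$
Thus $\|\Lambda_n^\infty x\|_*\le C\|Ax\|$ by (6), and (23) follows. ∎

In case (a), the bound for the Krylov contribution has the same order as the leading term. In case (b) it decreases geometrically with $l$. For fixed $L$ we obtain the analogue of (2) at every order.

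**Corollary 4.4.** *Fix a problem satisfying Assumption 2.1 with $f\in C^{p+1}$. In place of Assumption 2.2, assume only that $m\ge p+1$. If $u_{n-p+1},\dots,u_n$ are exact, then*
$$e_{n+1}=\Delta t^{p+1}(\gamma I-\gamma_S\Pi)f^{(p)}(t_n)+O(\Delta t^{p+2}),\qquad\gamma=\int_0^1b,\quad\gamma_S=\frac1S\sum_{j=0}^{S-1}b\Big(\frac jS\Big).$$
*The remainder is uniform in $S$ but may depend on $L$. If $\Pi f^{(p)}(t_n)\ne0$, the Euclidean norm of the leading term strictly decreases with $S$.*

*Proof.* We have $\hat w\in\mathcal K_n$, and $\hat w=O(\Delta t^{p+1})$ by (18) and (22). Equation (9) with $d=0$ therefore gives
$$\mathcal E_n(s)=G_s(0)(I-\Pi)\hat w+O(\|A\|\,\|\hat w\|)=O(\Delta t^{p+2}).$$
Also $\Lambda_n^S=\gamma I-\gamma_S\Pi+O(\Delta t)$. The expansion follows from Lemma 4.1.

For any vector $g$,
$$\|(\gamma I-\gamma_S\Pi)g\|^2=\gamma^2\|(I-\Pi)g\|^2+(\gamma-\gamma_S)^2\|\Pi g\|^2.$$
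Since $b$ is increasing, $\gamma_S<\gamma$. It remains to show that $\gamma_S$ increases, for which we use a standard convexity argument (cf. [20]). As $b$ is convex,
$$b\Big(\frac jS\Big)\le\frac{S-j}S\,b\Big(\frac j{S+1}\Big)+\frac jS\,b\Big(\frac{j+1}{S+1}\Big).$$
Summing over $0\le j<S$ and using $b(0)=0$ gives $\gamma_S\le(1-S^{-2})\gamma_{S+1}<\gamma_{S+1}$. ∎

For $p=1$ we have $\gamma=\frac12$ and $\gamma_S=\frac{S-1}{2S}$, which recovers (2).

### 4.2. The global error

Define
$$U=\Delta t\sum_{n<n_T}\|Lu^{(p)}(t_n)\|\le T\Big(M_p+\max_{[0,T]}\|u^{(p+1)}\|\Big)$$
and
$$\kappa=\max_{p-1\le n<n_T}\ \min_{x\in\mathcal K_n}\big(\|f^{(p)}(t_n)-x\|+\Delta t\|Lx\|\big)\le M_p.$$

**Theorem 4.5.** *Under Assumptions 2.1 and 2.2, for every $S\ge1$ the scheme (4) satisfies*
$$\max_{n\le n_T}\|e_n\|_*\le C\big(E_{p-1}+(M_p+U)\Delta t^p\big).\tag{24}$$
*If $f\in C^{p+1}$, then also*
$$\max_{n\le n_T}\|e_n\|_*\le CE_{p-1}+C\Delta t^p\Big(\frac{M_p}S+\kappa+\eta(M_p+U)+\Delta t(M_p+M_{p+1})\Big).\tag{25}$$
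*The constant $C$ depends only on $p$, $T$, $\omega$ and $c_F$.*

*Proof.* Put $\Delta_{p-2}=e_{p-1}$, and $\Delta_n=e_{n+1}-e^{-A}e_n$ for $n\ge p-1$. Then
$$e_n=\sum_{j=p-2}^{n-1}e^{-(n-1-j)A}\Delta_j,\qquad n\ge p-1.\tag{26}$$
The first term of (13) shows that $\|Ye_n\|_*\le E_n$. We use this when inserting Lemma 4.2 into the bound for $r_n$. Lemmas 4.1 and 4.2 then give
$$\|\Delta_n\|_*\le\|Ye_n\|_*+C(a_n+\Delta tE_n),\tag{27}$$
where
$$a_n=\|\tau_n\|_*+\eta\,\Delta t^{p+1}\big(\|Lu^{(p)}(t_n)\|+M_p\big)+M_p\Delta t^{p+2}.$$

Fix $n'$ with $p-1\le n'<n_T$, and let $X=\sum_{n=p-2}^{n'}e^{-n\nu}\|\Delta_n\|_*$. By (26) and (13),
$$\sum_{n=p-1}^{n'}e^{-n\nu}\|Ye_n\|_*\le\sum_{j=p-2}^{n'-1}e^{-(j+1)\nu}\sum_{i\ge0}e^{-i\nu}\|Ye^{-iA}\Delta_j\|_*\le0.98X.$$
Multiply (27) by $e^{-n\nu}$, sum, and absorb $0.98X$ on the left. This gives
$$X\le CE_{p-1}+C\sum_{n=p-1}^{n'}(a_n+\Delta tE_n).$$
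By (26) we also have $E_{n'+1}\le E_{p-1}+CX$. The discrete Gronwall inequality now yields
$$\max_n\|e_n\|_*\le C\Big(E_{p-1}+\sum_{n=p-1}^{n_T-1}a_n\Big).$$
The first bound on $\tau_n$ in Lemma 4.1 gives (24). The second, together with (23), gives (25). ∎

In particular, for symmetric negative semidefinite $L$, the scheme of [1] is first order convergent, uniformly in the stiffness and in $S$, as soon as
$$\Delta t\|L\|\le m^2.$$
Estimate (25) carries the diminishing returns observed in [1] over to the global error bound for stiff problems. More substeps reduce the term $M_p/S$, a larger subspace reduces $\eta$, and $\kappa$ measures how well the subspace represents $f^{(p)}$.

## 5. Examples

Both examples use a classical choice of weights for discrete orthogonal polynomials [21]. They are modelled on the stationary worst cases of restarted gradient methods [22].

Suppose that $0\le x_0<\xi_1<x_1<\dots<\xi_d<x_d$. Put
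$$P(x)=\prod_i\Big(1-\frac x{\xi_i}\Big),\qquad\Omega(x)=\prod_j(x-x_j),\qquad\mu_j=\frac1{|P(x_j)\Omega'(x_j)|}.$$
The products $P(x_j)\Omega'(x_j)$ all have the same sign. Hence
$$\sum_{j=0}^d\mu_jP(x_j)x_j^i=\pm\sum_{j=0}^d\frac{x_j^i}{\Omega'(x_j)}=0,\qquad0\le i<d,\tag{28}$$
because the last sum is a divided difference of $x^i$ of order $d$.

### 5.1. Instability beyond the optimal interval

**Theorem 5.1.** *Let $1\le p\le m$ and $Z>\beta_{m,p}$. There is a $\Gamma>1$ with the following property. For every $n_T\ge p$ there is a problem with $\omega=c_F=M_p=U=0$ and $\Delta t\|L\|\le Z$, and there are starting values, such that for every $S$*
$$\|e_{n_T}\|\ge\tfrac12\,\Gamma^{\,n_T-p+1}\max_{j<p}\|e_j\|>0.$$
*Thus (24) fails under the restriction $\Delta t\|L\|\le Z$, even if $C$ may depend on $m$ and $Z$.*

*Proof.* Take $R$, $\Gamma$, $x_j$ and $\xi_i$ from Lemma 3.2, and use $\theta_i=\xi_i$ in Lemma 3.1. Then $R_1=R$. Let $B=\operatorname{diag}(x_0,\dots,x_d)$ and $\alpha(t)=(t,t^2/2!,\dots,t^p/p!)^T$. Consider
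$$L=\begin{pmatrix}0&0\\0&-B/\Delta t\end{pmatrix},\qquad F(t,u)=\begin{pmatrix}\alpha'(t)\\0\end{pmatrix},\qquad u(t)=\begin{pmatrix}\alpha(t)\\0\end{pmatrix}.$$
Here $Q_n=f$ and $D=0$ in (5), so $S$ has no effect. Take exact starting values, except that the second block of $u_{p-1}$ is $\varepsilon\bar v$, where $\bar v_j=\mu_j^{1/2}x_j^{-p-1}$.

Denote the second block of $u_n$ by $\varepsilon v_n$, and put $\alpha_i=\Delta t^i\alpha^{(i)}(t_n)$. For $i\ge1$, the two blocks of $\Delta t^iw_i$ are $\alpha_i$ and $\varepsilon(-B)^iv_n$. The vectors $\alpha_1,\dots,\alpha_p$ are independent, and $\alpha_i=0$ for $i>p$.

Write $y(t_n+s\Delta t)=u_n+\sum_{i=1}^mc_i(s)\Delta t^iw_i$, with $c(0)=0$. Equation (5) states that $y'-Ly-f$ is orthogonal to each $w_i$. Divide the conditions with $i>p$ by $\varepsilon^2$. This gives a linear differential system for $c$ whose coefficients depend continuously on $(\varepsilon,v_n)$, including at $\varepsilon=0$.

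At $\varepsilon=0$ the matrix multiplying $c'$ is block triangular. Its diagonal blocks are the Gram matrices of $\{\alpha_i\}_{i\le p}$ and of $\{(-B)^iv_n\}_{p<i\le m}$. It is therefore invertible when $v_n$ has no zero entry. Near such a point, $v_{n+1}$ depends continuously on $(\varepsilon,v_n)$.

Suppose that $\varepsilon=0$ and that the entries of $v_n$ agree up to sign with those of a positive multiple of $\bar v$. We claim that the system is solved by the coefficients in
$$R_s(z)=1+\sum_{i=1}^mc_i(s)(-z)^i.$$
Indeed, $c_i=s^i/i!$ for $i\le p$, so the first block of the residual vanishes, which gives the first $p$ conditions. By (8), the rescaled second block is
$$(\partial_s+B)R_s(B)v_n=-\rho(s)(-B)^{p+1}P(B)v_n.$$
By (28) this is orthogonal to $B^iv_n$ for $p<i\le m$, which gives the remaining conditions.

Hence $v_{n+1}=R(B)v_n$, and each entry is multiplied by $\pm\Gamma$. By induction, $\|v_{n_T}\|=\Gamma^{n_T-p+1}\|\bar v\|$ at $\varepsilon=0$. Continuity over the finitely many steps gives the result for small $\varepsilon>0$. ∎

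### 5.2. Failure of convergence for the original scheme

For $p=1$, convergence itself can fail, even with exact initial data and constant $F$. Without the Krylov approximation, ETD1 would solve such a problem exactly.

**Theorem 5.2.** *Let $p=1$, $m\ge1$ and $Z>2m^2$. For every $\Delta t$ there is a problem with $\omega=0$, $\Delta t\|L\|=Z$, constant $F$ and $u_0=u(0)=0$, such that for every $S$*
$$\|e_n\|\ge\Big(1-\frac{2m^2}Z\Big)t_n.$$
*Both $\|F\|$ and $U$ are bounded independently of $\Delta t$.*

*Proof.* Let $x_j=\frac Z2(1-\cos(j\pi/m))$ for $0\le j\le m$, and
$$q(x)=\frac{1-T_m(1-2x/Z)}x.$$
This polynomial has degree $m-1$, and $q(0)=2m^2/Z<1$. The function $\varphi_1(-x)-q(x)$ is positive at $x_0=0$ and equals $((-1)^j-e^{-x_j})/x_j$ at $x_j$ for $j\ge1$. It therefore has zeros $\xi_j\in(x_{j-1},x_j)$ for $1\le j\le m$.

Use (28) with $d=m$. Take $A=\operatorname{diag}(x_0,\dots,x_m)$, and let $F$ have entries $(\mu_j/\mu_0)^{1/2}$. Again $S$ has no effect.

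Suppose that the entries of $g_n=Lu_n+F$ agree with those of $F$ up to sign, as they do for $n=0$. By (28), $V^TP(A)g_n=0$. Since $V^TA^ig_n=\hat A^iV^Tg_n$ for $i\le m$, it follows that $P(\hat A)V^Tg_n=0$. The function $\varphi_1(-x)-q(x)$ is $P(x)$ times an entire function, so
$$u_{n+1}=u_n+\Delta t\,Vq(\hat A)V^Tg_n=u_n+\Delta t\,q(A)g_n.$$
Consequently $g_{n+1}=T_m(I-2A/Z)g_n$. This changes only signs and keeps the first entry equal to $1$.

By induction, the first entry of $u_n$ is $q(0)t_n=2m^2t_n/Z$, whereas that of $u(t_n)$ is $t_n$. Finally,
$$U=\sum_{n<n_T}\|Ae^{-nA}F\|\le\sum_{j=1}^m\frac{x_j(\mu_j/\mu_0)^{1/2}}{1-e^{-x_j}},$$
and the right-hand side does not depend on $\Delta t$. ∎

## 6. Conclusions

The local error formula of Lord and Stone, and the decrease of its leading term with $S$, hold at every order for a multistep recycling scheme with one Arnoldi run per step. Under Assumptions 2.1 and 2.2 the scheme also has global order $p$, uniformly in the stiffness and the number of substeps, without any assumption that the Krylov error is negligible.

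For symmetric negative semidefinite $L$, the threshold on $\Delta t\|L\|$ for this global estimate lies between $\frac p{p+1}\beta_{m,p}$ and $\beta_{m,p}$. We have not determined its exact position in that interval. Variable timesteps and the effect of rounding errors in the recurrence (3) also remain to be studied.
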